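# Neural network expression rates for affine-parametric diffusion: beyond multilevel polynomial chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well ReLU networks of size $N$ express the solution $u(\boldsymbol y,x)$ of an affine-parametric diffusion equation, in $H^1$ with respect to $x$ and uniformly in $\boldsymbol y\in[-1,1]^{\mathbb N}$. In one space dimension, under weighted summability conditions with exponents $q_V\le q_X<2$, Schwab and Zech obtained the rate $r_0$ of multilevel generalized polynomial chaos (gpc) approximation. We show that the same hypotheses give the rate $\min\{1,r_0+1/2\}$, up to logarithmic factors. We construct data for which networks of depth $N^{o(1)}$ with weights bounded by $\exp(N^{o(1)})$ cannot exceed this exponent. For this class of networks we determine the optimal worst-case exponent on $(0,1)^d$ for every $d$, for all $q_V\le q_X\le\infty$ with $q_V$ finite, and for every order $k$ of spatial regularity. For $k\ge2$, uniform $H^{k+1}$ regularity of the solutions is assumed. We also prove that multilevel gpc approximation on nested uniform meshes has a strictly smaller worst-case exponent whenever $q_X>\max\{q_V,d/k\}$.

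**Key words:** Parametric PDEs, deep ReLU networks, polynomial chaos, matrix sparsification, metric entropy

**Subject Classification:** 41A25, 41A46, 65N30, 68T07

## 1 Introduction

A common way to prove that deep neural networks (DNNs) can express solutions of parametric PDEs is to emulate a sparse polynomial approximation. The network then inherits the convergence rate of the polynomial method. Schwab and Zech [16] used this approach for the equation

$$-\operatorname{div}\big(a(\boldsymbol y)\nabla u(\boldsymbol y)\big)=f\ \text{ in }D,\qquad u(\boldsymbol y)|_{\partial D}=0,\qquad a(\boldsymbol y)=\bar a+\sum_{j\in\mathbb N}y_j\psi_j, \tag{1.1}$$

where $\boldsymbol y\in U=[-1,1]^{\mathbb N}$. Their Theorem 4.8 concerns $D=(0,1)$ and networks which take both $\boldsymbol y$ and $x$ as inputs. It assumes weighted summability of the $\psi_j$ with an exponent $q_V$, and of the $\psi_j'$ with an exponent $q_X$, where $q_V\le q_X<2$. Up to logarithms, the rate obtained in terms of the network size is

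$$r_0=\min\Big\{1,\ \frac{1/q_V-1/2}{1+1/q_V-1/q_X}\Big\}. \tag{1.2}$$

(See Remark 4.7 on a misprint in the statement of that theorem.)

In this paper we determine how far (1.2) can be improved under the same hypotheses. For networks of polylogarithmic depth with polynomially bounded weights, which include those of [16], the best exponent is $\min\{1,r_0+1/2\}$. In general it cannot be reached by a better choice of polynomials and mesh levels.

### 1.1 Earlier results on expression rates for parametric PDEs

The exponent (1.2) comes from the fully discrete gpc estimates of Bachmayr, Cohen, Dũng and Schwab [4]; see also [19]. Polynomial emulation was developed further, for instance in [14]. Sparse and low-rank approximations of particular multilevel expansions are compared, in mean square, in [3]. Li and Zhang [12] recently showed that holomorphic maps nearly preserve the algebraic decay of Kolmogorov widths. Width estimates count basis functions and do not include the cost of representing them.

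A second approach lets the network emulate a numerical solver. This was done for reduced basis systems in [11], for high order Galerkin systems in [13], and for multigrid iterations in [10]. We use this idea too. For (1.1), however, the solver must first be supplied with the coefficient. Direct evaluation of $m$ terms of an unstructured expansion on $T$ elements takes $Tm$ weights, which can be far more than the solver needs. Our main task is to find the true cost of this step.

The upper bound uses Maurey's empirical method [15], in the manner of randomized matrix sparsification [1]. The lower bound combines an entropy argument for networks, as in [5], with a packing of sign matrices. A similar tradeoff between size and accuracy is known for sketches of graph cuts [2]. We are not aware of earlier matching bounds under the hypotheses of [16, Thm. 4.8].

### 1.2 Scope of the results

We work on $D=(0,1)^d$, with coefficients in $W^{k,\infty}(D)$ and solutions bounded in $H^{k+1}(D)$. The precise hypotheses are in Assumption 2.1. For $d=k=1$ and $q_X<2$ they are those of [16, Thm. 4.8]. Put

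$$\gamma=\frac kd,\qquad s_V=\frac1{q_V},\qquad s_X=\frac1{q_X},\qquad \tau=s_V-s_X\ge0,$$

and

$$r_*=\min\Big\{\gamma,\ s_V,\ \frac{\gamma s_V+\frac12\min\{\gamma,\tau\}}{\gamma+\tau}\Big\}. \tag{1.3}$$

We prove three statements.

1. For all admissible data, ReLU networks of size $N$ attain the error $N^{-r_*}$ up to logarithmic factors. They have polylogarithmic depth and polynomially bounded weights (Theorem 3.3).
2. There are admissible data for which networks of size $N$, depth $N^{o(1)}$ and weights bounded by $\exp(N^{o(1)})$ have error at least $N^{-r_*-o(1)}$ (Theorem 4.4).
3. There are admissible data for which multilevel Taylor, Legendre or Chebyshev approximations on nested uniform meshes cannot exceed the rate $\gamma s_V/(\gamma+\tau)$ (Theorem 4.6). This is less than $r_*$ if $q_X>\max\{q_V,d/k\}$.

For example, let $d=k=1$, $q_V=1$ and $q_X=3/2$. The rate in [16] is $3/8$, the multilevel gpc rate is at most $3/4$ in the worst case, and $r_*=7/8$.

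If $k=1$ and $d\ge2$, then $r_*=\min\{1/d,1/q_V\}$, regardless of $q_X$. For $q_V\le d$ the whole solution manifold is therefore expressed at the rate of a single finite element solution.

### 1.3 Notation

Positive constants $c,C$ may change from line to line. They may depend on the data, but not on $\boldsymbol y$ or on discretization parameters. We write $A\simeq B$ if $cA\le B\le CA$. The space $V=H_0^1(D)$ has the norm $\|\nabla\cdot\|_{L^2}$. For $z\in\mathbb R^T$, the Euclidean norm is $|z|$, and $|z|_T=T^{-1/2}|z|$. The error of a function $\Phi(\boldsymbol y,x)$ is

$$E(\Phi)=\sup_{\boldsymbol y\in U}\|u(\boldsymbol y)-\Phi(\boldsymbol y,\cdot)\|_{H^1(D)}.$$

### 1.4 Outline

Section 2 replaces $a(\boldsymbol y)$ by a coefficient which is cheap to evaluate. Section 3 constructs the networks. Section 4 contains the lower bounds, and Section 5 lists what remains open.

## 2 Sparse approximation of the diffusion coefficient

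### 2.1 Model problem and finite element spaces

Fix $d,k\in\mathbb N$, $0<q_V<\infty$ and $q_V\le q_X\le\infty$.

**Assumption 2.1.** We have $f\in L^2(D)$, $\bar a,\psi_j\in W^{k,\infty}(D)$ and $\inf\bar a>0$. There are nonincreasing sequences $\boldsymbol\beta_V\in\ell^{q_V}$ and $\boldsymbol\beta_X\in\ell^{q_X}$, with entries in $(0,1)$, such that

(i) $\big\|\bar a^{-1}\sum_j\beta_{V,j}^{-1}|\psi_j|\big\|_{L^\infty}<1$;

(ii) $\big\|\sum_j\beta_{X,j}^{-1}|\partial^\alpha\psi_j|\big\|_{L^\infty}<\infty$ for $1\le|\alpha|\le k$.

In addition,

(iii) $\sup_{\boldsymbol y\in U}\|u(\boldsymbol y)\|_{H^{k+1}(D)}<\infty$.

By (i) and (ii), the coefficients $a(\boldsymbol y)$ are uniformly positive and uniformly bounded in $W^{k,\infty}(D)$. Monotonicity gives

$$\beta_{V,j}\le Cj^{-s_V},\qquad \beta_{X,j}\le Cj^{-s_X}. \tag{2.1}$$

**Remark 2.2.** Extend $a(\boldsymbol y)$ evenly, and $u(\boldsymbol y)$ and $f$ oddly, across the faces of $D$. By interior regularity [8, Thms. 8.8 and 8.10], condition (iii) holds if the extended coefficients are uniformly bounded in $W^{k,\infty}$ and the extended $f$ is in $H^{k-1}_{\rm loc}$. This is automatic for $k=1$. For general $k$ it holds if $a(\boldsymbol y)=1$ in a fixed neighborhood of $\partial D$ and $f\in C_c^\infty(D)$. For $d=1$, integrating (1.1) once shows that $f\in H^{k-1}(D)$ suffices.

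For $\ell\ge0$, let $\mathcal T_\ell$ be the Kuhn triangulation of $D$ cut out by the hyperplanes $x_i\in2^{-\ell}\mathbb Z$ and $x_i-x_j\in2^{-\ell}\mathbb Z$, $i\ne j$. These triangulations are nested. Let $W_\ell$ be the space of possibly discontinuous piecewise polynomials of degree at most $k$ on $\mathcal T_\ell$, and let $V_\ell=W_\ell\cap V$. We represent functions in both spaces by their values at the Lagrange nodes.

We use standard approximation and inverse estimates for these spaces [7]. In particular, a function $g$ with nodal vector $\mathbf g$ satisfies

$$\|g\|_{L^\infty}\simeq\max_i|\mathbf g_i|,\qquad \|g\|_{L^2}\simeq2^{-d\ell/2}|\mathbf g|. \tag{2.2}$$

The $L^2$ projection $P_\ell$ onto $W_\ell$ satisfies

$$\|P_\ell g\|_{L^\infty}\le C\|g\|_{L^\infty},\qquad \|g-P_\ell g\|_{L^\infty}\le C2^{-k\ell}\|g\|_{W^{k,\infty}}. \tag{2.3}$$

We set $P_{-1}=0$. In Sections 2 and 3, $J\ge1$ is the finest level and $n=2^{dJ}$.

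### 2.2 Sparsification

**Lemma 2.3.** *Let every row of $M\in\mathbb R^{T\times m}$ have $\ell^1$ norm at most $A$, and let $n\in\mathbb N$. There is a matrix $\tilde M$ with the same bound on its rows and at most $n+T$ nonzero entries such that*

$$\sup_{y\in[-1,1]^m}|(M-\tilde M)y|_T\le A\sqrt{3(T+m)/n}.$$

*Proof.* We may assume $A=1$. Put $K=\lceil n/T\rceil$. For row $i$, consider the random vector which equals $\operatorname{sign}(M_{ij})e_j$ with probability $|M_{ij}|$ and is zero with the remaining probability. Let row $i$ of $\tilde M$ be the average of $K$ independent copies, chosen independently for different rows. Every realization has the required sparsity and row norms.

Fix $y\in\{\pm1\}^m$ and put $Z=(\tilde M-M)y$. The $Z_i$ are independent, and Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_i}\le e^{\lambda^2/(2K)}$. With an independent standard Gaussian $g$,

$$\mathbb Ee^{KZ_i^2/4}=\mathbb Ee^{\sqrt{K/2}\,gZ_i}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$

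Therefore

$$\mathbb E\sum_{y\in\{\pm1\}^m}\exp\big(K|(\tilde M-M)y|^2/4\big)\le2^{m+T/2}.$$

For some realization, $|(\tilde M-M)y|^2\le3(T+m)/K$ at every vertex $y$. By convexity this holds on the whole cube. Divide by $T$ and use $TK\ge n$. □

The next lemma explains the form of (1.3). Define $p\in[2,\infty)$ by $1/p=\min\{\gamma,1/2\}$, and put

$$H(t,\mu)=\max\{s_V\mu,\ s_X\mu+\gamma t\},\qquad F(\mu)=H(1-\mu,\mu)+\tfrac12\min\{\mu,1-\mu\}.$$

The two terms in $H(1-\mu,\mu)$ coincide at $\mu_*=\gamma/(\gamma+\tau)$. The three numbers in (1.3) are $F(0)$, $F(1)$ and $F(\mu_*)$.

**Lemma 2.4.** *(a) If $\min\{\gamma,s_V\}\le1/2$, then $r_*=\min\{\gamma,s_V\}$.*

*(b) If $t,\mu\in[0,1]$ and $t+\mu\ge1$, then*

$$H(t,\mu)+\tfrac1p\big(1-\max\{t,\mu\}\big)\ge r_*.$$

*Proof.* Put $s=\min\{\gamma,s_V\}$. Then

$$H(t,\mu)\ge s\max\{t,\mu\}. \tag{2.4}$$

If $s\le1/2$, this gives $F\ge s$, which proves (a). In that case also $1/p\ge s$, so (b) follows from (2.4).

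If $s>1/2$, then $p=2$. The function $H(t,\mu)-\frac12\max\{t,\mu\}$ is nonnegative and positively homogeneous. It thus suffices to prove (b) for $t+\mu=1$, where the left side equals $F(\mu)$. Since $F$ is concave on $[0,\mu_*]$ and on $[\mu_*,1]$, its minimum is $r_*$. □

**Proposition 2.5.** *Let Assumption 2.1 hold. For every $J$ there is a coefficient*

$$\tilde a(\boldsymbol y)=P_J\bar a+\sum_{\ell=0}^J\tilde a_\ell(\boldsymbol y),\qquad \tilde a_\ell(\boldsymbol y)\in W_\ell,$$

*with the following properties. The nodal vectors of all the $\tilde a_\ell(\boldsymbol y)$ are obtained from $(y_j)_{j<n}$ by one matrix with at most $CnJ^2$ nonzero entries, all bounded by $C$. For every $\boldsymbol y\in U$,*

$$\|a(\boldsymbol y)-\tilde a(\boldsymbol y)\|_{L^p}\le CJ^2n^{-r_*},\qquad \|a(\boldsymbol y)-\tilde a(\boldsymbol y)\|_{L^\infty}\le CJ^2n^{-\min\{\gamma,s_V\}/2}. \tag{2.5}$$

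*Proof.* *Step 1: Decomposition.* For $0\le i<dJ$ let $g_i(\boldsymbol y)=\sum_{2^i\le j<2^{i+1}}y_j\psi_j$. Then

$$a=P_J\bar a+\sum_{\ell=0}^J\sum_{i<dJ}(P_\ell-P_{\ell-1})g_i+(a-P_Ja)+P_J\sum_{j\ge n}y_j\psi_j .$$

By (2.1) and (2.3), the last two terms are bounded in $L^\infty$ by $C(n^{-\gamma}+n^{-s_V})$. We discard them.

Fix $(\ell,i)$ and write $T=2^{d\ell}=n^t$ and $m=2^i=n^\mu$. Assumption 2.1 gives $\|g_i\|_{L^\infty}\le Cm^{-s_V}$ and $\|g_i\|_{W^{k,\infty}}\le Cm^{-s_X}$. Hence, for all $\boldsymbol y\in U$,

$$\|(P_\ell-P_{\ell-1})g_i(\boldsymbol y)\|_{L^\infty}\le C\min\{m^{-s_V},m^{-s_X}T^{-\gamma}\}=Cn^{-H(t,\mu)}.$$

The nodal vector of this function is obtained from the parameters by a matrix with $\dim W_\ell\simeq T$ rows and $m$ columns. Taking the supremum over $\boldsymbol y$ shows that each row has $\ell^1$ norm at most $Cn^{-H(t,\mu)}$.

*Step 2: Compression.* If $Tm\le n$, we keep this matrix. Otherwise we replace it using Lemma 2.3. In both cases it has $O(n)$ nonzero entries. Summing the resulting functions over $i$ defines $\tilde a_\ell$. There are $O(J^2)$ pairs $(\ell,i)$, which gives the sparsity claim.

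*Step 3: Error.* If the matrix was replaced, then $t+\mu>1$. By (2.2), the resulting error $e(\boldsymbol y)\in W_\ell$ satisfies

$$\|e\|_{L^\infty}\le Cn^{-H(t,\mu)},\qquad \|e\|_{L^2}\le Cn^{-H(t,\mu)-(1-\max\{t,\mu\})/2}.$$

The inequality $\|e\|_{L^p}\le\|e\|_{L^2}^{2/p}\|e\|_{L^\infty}^{1-2/p}$ and Lemma 2.4(b) give $\|e\|_{L^p}\le Cn^{-r_*}$. Since $\max\{t,\mu\}>1/2$, (2.4) gives $\|e\|_{L^\infty}\le Cn^{-\min\{\gamma,s_V\}/2}$. Summation over $(\ell,i)$ proves (2.5). □

The second bound in (2.5) preserves ellipticity. The first controls the error in the solution, as we show next.

**Proposition 2.6.** *Let Assumption 2.1 hold. There are $J_0$ and $0<a_-<a_+$ such that $a_-\le\tilde a(\boldsymbol y)\le a_+$ for all $J\ge J_0$ and $\boldsymbol y\in U$. For these $J$, the Galerkin solution $\tilde u(\boldsymbol y)\in V_J$ with coefficient $\tilde a(\boldsymbol y)$ satisfies*

$$\sup_{\boldsymbol y\in U}\|u(\boldsymbol y)-\tilde u(\boldsymbol y)\|_V\le CJ^3n^{-r_*}.$$

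*Proof.* The first claim follows from (2.5). Let $u_\ell\in V_\ell$ be the Galerkin solution for the exact coefficient, and let $u_{-1}=0$. Céa's lemma and (iii) give $\|u-u_\ell\|_V\le C2^{-k\ell}$.

Define $p^*\in(2,\infty]$ by $1/p+1/p^*=1/2$. The inverse inequality and $d/p\le k$ yield

$$\|\nabla u_J\|_{L^{p^*}}\le C\sum_{\ell=0}^J2^{d\ell/p}\|u_\ell-u_{\ell-1}\|_V\le CJ.$$

For all $z\in V_J$,

$$\int_D\tilde a\,\nabla(u_J-\tilde u)\cdot\nabla z=\int_D(\tilde a-a)\nabla u_J\cdot\nabla z.$$

Taking $z=u_J-\tilde u$ and applying Hölder's inequality gives $\|u_J-\tilde u\|_V\le CJ\|a-\tilde a\|_{L^p}$. Now use (2.5) and $2^{-kJ}=n^{-\gamma}\le n^{-r_*}$. □

## 3 Expression by deep ReLU networks

### 3.1 Architecture

We use the networks of [16, Sec. 3.1], with activation $\sigma(t)=\max\{0,t\}$ and connections between consecutive layers only. The inputs are $x$ and finitely many of the $y_j$. The *size* is the number of units plus the number of nonzero weights. The *depth* is the number of hidden layers, which is at least one. Let $R(\Phi)$ be the maximum of $1$ and the absolute values of all weights and biases of $\Phi$.

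Real numbers pass through a layer by means of $t=\sigma(t)-\sigma(-t)$. An affine map with $O(n)$ inputs, outputs and nonzero entries is therefore realized by a layer of size $O(n)$.

We need Yarotsky's approximate multiplication [17], with the derivative bound of [16, Prop. 3.1]. Rescaling the network constructed there gives the following statement.

**Lemma 3.1** ([16, 17])**.** *For $M\ge1$ and $0<\eta\le1/2$ there is a ReLU network $\tilde\times$ of bounded width and depth at most $C\log(M/\eta)$, with $R(\tilde\times)\le CM^2$, such that the following holds. On $[-M,M]^2$, the function $\tilde\times(s,t)-st$ is bounded by $\eta$ and is $\eta$-Lipschitz in each variable.*

Consequently, for Lipschitz functions $g_1,g_2:D\to[-M,M]$,

$$\|\tilde\times(g_1,g_2)-g_1g_2\|_{W^{1,\infty}}\le C\eta\,(1+\operatorname{Lip}g_1+\operatorname{Lip}g_2). \tag{3.1}$$

### 3.2 Emulation of a Galerkin solver

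We emulate Richardson's iteration with the preconditioner of Bramble, Pasciak and Xu [6]. Related constructions appear in [10, 13]. We give a proof because we need bounds on the size, the depth and the weights together.

**Lemma 3.2.** *Fix $0<a_-<a_+$ and $f\in L^2(D)$. For every $J$ there is a ReLU network $\Psi$ whose inputs are $x$ and the nodal vector of a function $\tilde a\in W_J$, with*

$$\operatorname{size}(\Psi)\le CnJ^4,\qquad \operatorname{depth}(\Psi)\le CJ^4,\qquad R(\Psi)\le Cn^C.$$

*Whenever $a_-\le\tilde a\le a_+$, the Galerkin solution $\tilde u\in V_J$ satisfies $\|\tilde u-\Psi(\tilde a,\cdot)\|_{H^1}\le Cn^{-\gamma}$.*

*Proof.* *Step 1: The iteration.* Let $\varphi_{\ell,i}$ be the nodal basis of $V_\ell$, and define

$$S\mathbf c=\sum_{\ell=0}^J2^{\ell(d/2-1)}\sum_i\mathbf c_{\ell,i}\varphi_{\ell,i}\in V_J.$$

By (2.2) and the inverse inequality, $\|S\mathbf c\|_V\le C\sqrt J\,|\mathbf c|$.

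Conversely, let $\Pi_\ell$ be the $L^2$ projection onto $V_\ell$, with $\Pi_{-1}=0$. Every $z\in V_J$ is the sum of the functions $(\Pi_\ell-\Pi_{\ell-1})z$, whose $L^2$ norms are at most $C2^{-\ell}\|z\|_V$. Hence $z=S\mathbf c$ for some $\mathbf c$ with $|\mathbf c|\le C\sqrt J\,\|z\|_V$.

Equip $V_J$ with the energy inner product of $\tilde a$, with norm $\|\cdot\|_{\tilde a}$, and let $S^*$ be the corresponding adjoint of $S$. The two bounds place the spectrum of $SS^*$ in $[c/J,CJ]$. For a suitable $\omega\simeq1/J$, independent of $\tilde a$, the step

$$z\mapsto z+\omega SS^*(\tilde u-z) \tag{3.2}$$

therefore multiplies $\|z-\tilde u\|_{\tilde a}$ by at most $1-c/J^2$.

*Step 2: One step as a network.* Up to the factors $2^{\ell(d/2-1)}$, the entries of $S^*(\tilde u-z)$ are the residuals

$$\int_Df\varphi_{\ell,i}-\int_D\tilde a\,\nabla z\cdot\nabla\varphi_{\ell,i}.$$

For $\ell=J$, each residual is an affine combination of $O(1)$ products of a nodal value of $\tilde a$ with a nodal value of $z$. We compute these products with $\tilde\times$.

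Each $\varphi_{\ell,i}$ is a combination of $O(1)$ basis functions of level $\ell+1$. The coarser residuals, and then the nodal vector of (3.2), thus follow from $O(J)$ linear maps with $O(n)$ nonzero entries each. All coefficients are bounded by $Cn^C$.

*Step 3: Accuracy of the iteration.* Let $C_0>0$ be a uniform bound for $\|\tilde u\|_{\tilde a}$. By (2.2), some $M\le Cn^{1/2}$ bounds the nodal values of $\tilde a$ and of every $z$ with $\|z-\tilde u\|_{\tilde a}\le C_0$. For such $z$, the computed iterate $z^+$ satisfies

$$\|z^+-\tilde u\|_{\tilde a}\le(1-c/J^2)\|z-\tilde u\|_{\tilde a}+Cn^C\eta .$$

Choose $\eta$, polynomially small in $n$, so that the last term is at most $(c/J^2)C_0n^{-\gamma}$. Starting from $z=0$, all iterates stay within $C_0$ of $\tilde u$. After $O(J^3)$ steps their distance from $\tilde u$ is at most $2C_0n^{-\gamma}$. Each step has $O(J)$ layers of size $O(n)$, including the channels that carry $x$, $\tilde a$, $z$ and the residuals.

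*Step 4: Evaluation at $x$.* Piecewise linear hat functions are ReLU networks; compare [9]. For a vertex $v$ of $\mathcal T_J$ and $\xi=2^J(x-v)$, the hat function is

$$\lambda_v(x)=\sigma\big(1-\max\{0,\xi_1,\dots,\xi_d\}+\min\{0,\xi_1,\dots,\xi_d\}\big).$$

This is a network of size $O(1)$. The basis function of the Lagrange node $k^{-1}\sum_v\alpha_vv$, where the vertices belong to one simplex and $\sum_v\alpha_v=k$, is

$$\prod_v\prod_{i=0}^{\alpha_v-1}\frac{k\lambda_v-i}{i+1}.$$

The final iterate $z(x)$ is thus a sum of $O(n)$ products of $k+1$ factors, one of which is a nodal value. All partial products have $W^{1,\infty}$ norm at most $Cn^C$. We evaluate each product with $k$ copies of $\tilde\times$, taking $M$ polynomially large and $\eta$ polynomially small. By (3.1), the total $W^{1,\infty}$ error can be made at most $n^{-\gamma}$. This adds $O(J)$ layers of size $O(n)$. □

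### 3.3 Expression rate for the solution manifold

**Theorem 3.3.** *Let Assumption 2.1 hold. For every $n=2^{dJ}$, $J\ge1$, there is a ReLU network $\Phi_n(y_1,\dots,y_n,x)$ such that*

$$E(\Phi_n)\le Cn^{-r_*}(\log n)^3$$

*and*

$$\operatorname{size}(\Phi_n)\le Cn(\log n)^4,\qquad \operatorname{depth}(\Phi_n)\le C(\log n)^4,\qquad R(\Phi_n)\le Cn^C.$$

*Proof.* For $J<J_0$ take the zero network. Otherwise, a first layer of size $O(nJ^2)$ computes the nodal vectors of the $\tilde a_\ell(\boldsymbol y)$ from Proposition 2.5. We add these functions from coarse to fine, using $W_\ell\subset W_{\ell+1}$. This gives the nodal vector of $\tilde a(\boldsymbol y)$ after $O(J)$ further layers of size $O(n)$. Compose with the network of Lemma 3.2 and apply Proposition 2.6. □

**Remark 3.4.** For $d=k=1$, the depth can be reduced to the order $\log n\log\log n$ used in [16]. Let $\alpha_i$ and $f_i$ be the means over the $i$th element of $\tilde a$ and of $x\mapsto\int_0^xf$. The slopes of $\tilde u$ are

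$$\frac{\zeta-f_i}{\alpha_i},\qquad\text{where}\quad \zeta=\frac{n^{-1}\sum_if_i/\alpha_i}{n^{-1}\sum_i1/\alpha_i}.$$

All denominators lie in a fixed compact subset of $(0,\infty)$. Newton's step $t\mapsto t(2-\alpha t)$ squares the residual $1-\alpha t$, so $O(\log(2J))$ approximate multiplications give each reciprocal to polynomial accuracy. The nodal values are partial sums of the slopes divided by $n$, and take $O(J)$ layers of size $O(n)$. Using this in place of Steps 1–3 gives depth $O(J\log(2J))$ and total size $O(nJ^2)$.

## 4 Examples and lower bounds

### 4.1 A family of parametric problems

We construct problems whose solutions contain prescribed sign matrices, one for each scale $i\in\mathbb N$. Fix $\mu\in[0,1]$, put $b=2s_V+2$, and define

$$m_i=\lceil2^{\mu i}\rceil,\qquad \ell_i=\lceil(1-\mu)i/d\rceil,\qquad T_i=2^{d\ell_i},$$

$$A_i=\kappa\,i^{-b}\min\{m_i^{-s_V},\ m_i^{-s_X}T_i^{-\gamma}\},$$

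where $\kappa>0$ will be small. Then

$$T_im_i\ge2^i,\qquad A_i\simeq i^{-b}\,2^{-iH(1-\mu,\mu)}. \tag{4.1}$$

Partition $\mathbb N$ into consecutive groups $G_i$ of $m_i$ indices. Let $U_i$ be the set of $\boldsymbol y\in U$ that vanish outside $G_i$. We identify $U_i$ with $[-1,1]^{m_i}$.

Let $D_0=(1/4,1/2)^d$. Choose $u^0\in C_c^\infty(D)$ with $u^0(x)=x_1$ on $D_0$, and set $\bar a=1$ and $f=-\Delta u^0$.

Choose $\chi=\partial_1^k\chi_0$ with $\|\partial_1\chi\|_{L^2}=1$, where $\chi_0$ is smooth and supported in the interior of one simplex of $\mathcal T_0$. At scale $i$, divide $D_0$ into $T_i$ cubes $Q=x_Q+(0,h_i)^d$ with $h_i=2^{-\ell_i-2}$, and put

$$\chi_Q(x)=h_i\,\chi\big((x-x_Q)/h_i\big).$$

Given matrices $M^{(i)}\in\{\pm1\}^{T_i\times m_i}$, define

$$\psi_j=\frac{A_i}{m_i}\sum_QM^{(i)}_{Qj}\,\partial_1\chi_Q,\qquad j\in G_i. \tag{4.2}$$

The restriction of $u$ to $U_i$ depends only on $M^{(i)}$. We recover the action of this matrix through the linear map $\mathcal L_i:H^1(D)\to\mathbb R^{T_i}$ given by

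$$(\mathcal L_ig)_Q=-h_i^{-d}\int_Q\nabla g\cdot\nabla\chi_Q .$$

**Lemma 4.1.** *For small $\kappa$, these data satisfy Assumption 2.1 for every choice of the matrices. There is $C_1$, independent of $i$ and of the matrices, such that*

$$|\mathcal L_ig|_{T_i}\le C_1\|\nabla g\|_{L^2},\qquad |\mathcal L_ig|_{T_i}\le C_1h_i^{-1}\|g\|_{L^\infty}, \tag{4.3}$$

$$\Big|\mathcal L_iu(\boldsymbol y)-\frac{A_i}{m_i}M^{(i)}\boldsymbol y\Big|_{T_i}\le C_1A_i^2\qquad\text{for }\boldsymbol y\in U_i. \tag{4.4}$$

*Moreover, $\mathcal L_i$ vanishes on $V_{\ell_i}$.*

*Proof.* For $j\in G_i$ let $\beta_{V,j}=\frac12(i^2m_i)^{-s_V}$ and $\beta_{X,j}=\frac12(i^2m_i)^{-s_X}$. These sequences are nonincreasing and belong to $\ell^{q_V}$ and $\ell^{q_X}$ respectively. Since the cubes of one scale are disjoint,

$$\sum_{j\in G_i}|\partial^\alpha\psi_j|\le CA_ih_i^{-|\alpha|}\qquad\text{for }|\alpha|\le k.$$

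As $h_i^{-k}\simeq T_i^\gamma$, the weighted sums in (i) and (ii) are at most $C\kappa\sum_ii^{-2}$. Choose $\kappa$ so that the sum in (i) is at most $1/2$. Then $a(\boldsymbol y)\ge1/2$, and Remark 2.2 gives (iii).

For any $\mathbf w\in L^2(D)^d$, the Cauchy–Schwarz inequality on each cube gives

$$\Big|\Big(h_i^{-d}\int_Q\mathbf w\cdot\nabla\chi_Q\Big)_Q\Big|_{T_i}\le C\|\mathbf w\|_{L^2}. \tag{4.5}$$

This proves the first bound in (4.3). The second follows by integration by parts, since $\|\Delta\chi_Q\|_{L^1}\le Ch_i^{d-1}$.

If $g\in V_{\ell_i}$, then $g$ is a polynomial of degree at most $k$ near the support of $\chi_Q$. Hence $\int\chi_Q\,\Delta g=0$ by the choice of $\chi$, and $\mathcal L_ig=0$.

Finally let $\boldsymbol y\in U_i$. Then $\|a-1\|_{L^\infty}\le CA_i$, and so $\|u-u^0\|_V\le CA_i$. On $D_0$ we have $f=0$ and $\nabla u^0=e_1$. Testing (1.1) with $\chi_Q$ gives

$$(\mathcal L_iu)_Q=h_i^{-d}\int_Q(a-1)\,\partial_1\chi_Q+h_i^{-d}\int_Q(a-1)\nabla(u-u^0)\cdot\nabla\chi_Q .$$

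By (4.2), the first term equals $A_im_i^{-1}(M^{(i)}\boldsymbol y)_Q$. Applying (4.5) to the second proves (4.4). □

### 4.2 Lower bound for networks

**Lemma 4.2.** *There is a set $\mathcal M\subset\{\pm1\}^{T\times m}$ with at least $e^{Tm/8}$ elements such that distinct $M,M'\in\mathcal M$ satisfy*

$$\max_{y\in\{\pm1\}^m}\frac1m|(M-M')y|_T\ge\frac1{4\sqrt{\min\{T,m\}}}.$$

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $Tm/4$ contains at most the fraction $e^{-Tm/8}$ of all sign matrices. Greedy selection gives at least $e^{Tm/8}$ matrices, any two of which differ in at least $Tm/4$ entries.

Let $Z=(M-M')/2$ for such a pair. Let $n_j\le T$ be the number of nonzero entries in column $j$ of $Z$. Averaging over $y$ gives

$$\max_y|Zy|_T^2\ge\frac1T\sum_jn_j\ge\frac m4 .$$

For uniformly distributed $\epsilon\in\{\pm1\}^T$, Khintchine's inequality gives

$$\max_y|Zy|_T\ge\frac1T\,\mathbb E\max_y\epsilon^{\top}Zy=\frac1T\sum_j\mathbb E\big|(Z^\top\epsilon)_j\big|\ge\frac1{2T}\sum_j\sqrt{n_j}\ge\frac m{8\sqrt T}.$$

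The last step uses $\sqrt{n_j}\ge n_j/\sqrt T$. The two bounds together prove the claim. □

For a network of size $N$ and depth $L$, define

$$\operatorname{cost}(\Phi)=NL\log_2\big(2NR(\Phi)\big).$$

The following estimate is standard; compare [5].

**Lemma 4.3.** *Let $B\ge1$, $m\ge2$ and $0<\varepsilon\le1/2$. Consider a family of networks of cost at most $B$ whose inputs are among $m$ given variables. If their pairwise uniform distances on $[-1,1]^m$ are at least $\varepsilon$, the family has at most $\exp(CB\log(m/\varepsilon))$ members.*

*Proof.* There are at most $B^2$ possible pairs $(N,L)$. Fix one, and let $R$ be the largest weight bound compatible with cost $B$. The inputs, the layer widths and the positions of the nonzero weights can be chosen in at most $(N+m)^{CN}$ ways.

The values in layer $l$ are bounded by $(2NR)^l$. Round all weights and biases towards zero to multiples of $\eta$. By induction, the values in layer $l$ change by at most $l(2NR)^l\eta$. With

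$$\eta=\frac{\varepsilon}{3(L+1)(2NR)^{L+1}},$$

the output changes by at most $\varepsilon/3$, so distinct members have distinct roundings. Each architecture has at most $(1+2R/\eta)^{N+1}$ roundings. Taking logarithms and using $NL\log_2(2NR)\le B$ gives the result. □

**Theorem 4.4.** *For all $d,k\in\mathbb N$, $0<q_V<\infty$ and $q_V\le q_X\le\infty$, there are data satisfying Assumption 2.1, with $\bar a=1$ and $f\in C_c^\infty(D)$, and a constant $c>0$ with the following property. Every ReLU network $\Phi$ satisfies*

$$E(\Phi)\ge c\,B^{-r_*}\big(\log(2B)\big)^{-b-r_*},\qquad\text{where } B=\operatorname{cost}(\Phi),\quad b=2s_V+2.$$

*Proof.* *Step 1: Choice of $\mu$.* Choose $\mu\in\{0,1,\mu_*\}$ with $F(\mu)=r_*$, taking $\mu\in\{0,1\}$ if possible. Put $K_i=\min\{T_i,m_i\}$ and $\delta_i=A_i/\sqrt{K_i}$. By (4.1),

$$\delta_i\simeq i^{-b}2^{-ir_*}.$$

We claim that $A_i^2/\delta_i=A_i\sqrt{K_i}\le\kappa i^{-b}$. If $\mu\in\{0,1\}$, this holds because $K_i=1$. Otherwise $s_V>1/2$ by Lemma 2.4(a), and $A_i\sqrt{K_i}\le\kappa i^{-b}m_i^{1/2-s_V}$. Hence $C_1A_i^2\le\delta_i/32$ for all sufficiently large $i$.

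*Step 2: Choice of $M^{(i)}$.* Fix a large $i$, and let $\mathcal M$ be the set from Lemma 4.2 for $(T_i,m_i)$. Let $u_M$ be the solution on $U_i$ when $M^{(i)}=M$. Suppose that for every $M\in\mathcal M$ there is a network $\Phi_M$ on $U_i\times D$, of cost at most $B$, with

$$\sup_{\boldsymbol y\in U_i}\|u_M(\boldsymbol y)-\Phi_M(\boldsymbol y,\cdot)\|_{H^1}\le\frac{\delta_i}{32C_1}. \tag{4.6}$$

By (4.3) and (4.4), the vector $\mathcal L_i\Phi_M(\boldsymbol y,\cdot)$ is within $\delta_i/16$ of $A_im_i^{-1}M\boldsymbol y$ in the norm $|\cdot|_{T_i}$. For $M\ne M'$, Lemma 4.2 then provides $\boldsymbol y\in U_i$ with

$$\big|\mathcal L_i\big(\Phi_M-\Phi_{M'}\big)(\boldsymbol y,\cdot)\big|_{T_i}\ge\delta_i/8 .$$

By the second bound in (4.3), the networks have pairwise uniform distances at least $h_i\delta_i/(8C_1)\ge2^{-Ci}$. Lemma 4.3, applied with $m_i+d$ variables, yields

$$2^i/8\le\log|\mathcal M|\le CBi .$$

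This is false for $B=B_i:=c_12^i/i$ if $c_1$ is small. Thus, for every $i$ beyond some $i_0$, there is a matrix for which no network of cost at most $B_i$ satisfies (4.6). We take it as $M^{(i)}$, and choose the finitely many remaining matrices arbitrarily.

*Step 3: Conclusion.* Given $\Phi$ of cost $B$, take the smallest $i\ge i_0$ with $B_i\ge B$. Setting the parameters outside $G_i$ to zero does not increase the cost. Therefore $E(\Phi)>\delta_i/(32C_1)$. The claim follows from $2^i\le CB\log(2B)$ and $i\le C\log(2B)$. □

Call a sequence of networks $(\Phi_N)$ *moderate* if, as $N\to\infty$,

$$\operatorname{size}(\Phi_N)\le N,\qquad \operatorname{depth}(\Phi_N)\le N^{o(1)},\qquad \log R(\Phi_N)\le N^{o(1)}.$$

**Corollary 4.5.** *The number $r_*$ is the supremum of all $r$ such that every problem satisfying Assumption 2.1 admits a moderate sequence with $E(\Phi_N)=O(N^{-r})$. If $d=k=1$ and $q_V\le q_X<2$, then*

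$$r_*=\min\{1,\ r_0+\tfrac12\}.$$

*Proof.* Theorem 3.3 with $n\simeq N/(\log N)^4$ gives every $r<r_*$. A moderate sequence has cost at most $N^{1+o(1)}$, so Theorem 4.4 excludes every $r>r_*$.

Now let $\gamma=1$ and $s_X>1/2$. If $\tau\le1$, the third number in (1.3) equals

$$\frac12+\frac{s_V-1/2}{1+\tau}\le s_V,$$

and the formula follows from (1.2). If $\tau>1$, then $s_V>\tau+1/2$. In that case $r_*=1$ and $r_0>1/2$. □

### 4.3 Lower bound for multilevel polynomial chaos

Let $(p_m)_{m\ge0}$ be polynomials with $p_0=1$ and $p_m(-t)=(-1)^mp_m(t)$. Monomials, Legendre polynomials and Chebyshev polynomials are examples. A *multilevel gpc approximation of size $N$* is a finite sum

$$\Theta(\boldsymbol y,x)=\sum_{\boldsymbol\nu\in\Lambda}g_{\boldsymbol\nu}(x)\prod_jp_{\nu_j}(y_j),\qquad g_{\boldsymbol\nu}\in V_{\ell(\boldsymbol\nu)},\qquad \sum_{\boldsymbol\nu\in\Lambda}2^{d\ell(\boldsymbol\nu)}\le N.$$

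The finitely supported multiindices, the levels and the functions $g_{\boldsymbol\nu}$ are arbitrary. With mesh widths rounded to powers of two, the functions emulated in [16, Thm. 4.8] have this form.

**Theorem 4.6.** *For all $d,k,q_V,q_X$ as in Theorem 4.4, there are data satisfying Assumption 2.1 such that every multilevel gpc approximation of size $N\ge1$ satisfies*

$$E(\Theta)\ge c\,N^{-\gamma s_V/(\gamma+\tau)}\big(\log(2N)\big)^{-b}.$$

*Proof.* Use Section 4.1 with $\mu=\mu_*$ and all matrix entries equal to $1$. Fix $i_0$ such that $C_1A_i\le1/4$ for $i\ge i_0$. Let $i\ge i_0$ be minimal with $2^i\ge2N$.

By Lemma 4.1, only the terms with $\ell(\boldsymbol\nu)>\ell_i$ contribute to $\mathcal L_i\Theta$. There are at most $N/T_i\le m_i/2$ such terms. For each of them, impose the equation

$$\sum_{j\in G_i}\nu_j\xi_j=0\pmod 2$$

on $\xi\in\mathbb F_2^{G_i}$. The solutions form a subspace of dimension at least $m_i/2$. The sum $\xi$ of the vectors in a reduced echelon basis has at least $m_i/2$ entries equal to one.

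Define $\boldsymbol y,\boldsymbol y'\in U_i$ by $y_j=1$ and $y_j'=(-1)^{\xi_j}$ for $j\in G_i$. By parity, $\mathcal L_i\Theta(\boldsymbol y,\cdot)=\mathcal L_i\Theta(\boldsymbol y',\cdot)$. Every entry of $m_i^{-1}M^{(i)}(\boldsymbol y-\boldsymbol y')$ is at least $1$. Hence (4.3) and (4.4) give

$$A_i\le2C_1E(\Theta)+2C_1A_i^2, \tag{4.7}$$

so $E(\Theta)\ge A_i/(4C_1)$. Finally use (4.1) and $H(1-\mu_*,\mu_*)=\gamma s_V/(\gamma+\tau)$. □

The exponent in Theorem 4.6 is smaller than the last two numbers in (1.3) if $\tau>0$. It is smaller than $\gamma$ if $s_X<\gamma$. It is therefore smaller than $r_*$ whenever $q_X>\max\{q_V,d/k\}$.

**Remark 4.7.** The bound $s_V$ on the exponent needs no restriction on depth or weights. Take $\mu=1$ and all matrix entries equal to $1$. If $2^i\ge2N$, a network of size $N$ ignores at least half of the parameters in $G_i$. Changing their signs gives (4.7) again, and so

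$$E(\Phi)\ge cN^{-s_V}\big(\log(2N)\big)^{-b}.$$

In the report version of [16, Thm. 4.8], the numerator of the exponent is printed as $1+1/p_V$, where $1/p_V=1/q_V+1/2$. This would give the rate $1$ in all cases, which the last bound excludes for $q_V>1$. The lemma invoked in that proof, [16, Lemma 4.7], gives the numerator $1/p_V-1$, and hence (1.2).

## 5 Conclusions and open questions

Under Assumption 2.1, the optimal worst-case exponent for moderate ReLU networks is (1.3). In the setting of [16, Thm. 4.8], it exceeds the known exponent by one half, up to the finite element limit $1$.

The three terms in (1.3) have separate causes. The term $\gamma$ is the cost of resolving a single solution, and $s_V$ is the cost of reading the parameters. The third term comes from the part of the coefficient that couples $m$ parameters to $T$ spatial degrees of freedom. At relative accuracy $\varepsilon$, this part can be stored with $O((T+m)/\varepsilon^2)$ entries by Lemma 2.3. By Lemma 4.2, it needs order $Tm$ bits once $\varepsilon$ is a small multiple of $\min\{T,m\}^{-1/2}$.

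Several questions remain open. We have not determined the logarithmic factors, or whether multilevel gpc approximation attains the exponent of Theorem 4.6 when that exponent is below $\gamma$. For networks of unrestricted depth and weights, our results place the optimal exponent between $r_*$ and $s_V$, and determine it only when these coincide. Very deep networks can exceed entropy-based rates for functions of finitely many variables [18], and it would be interesting to know how much they gain for (1.1).

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 54(2), 2007.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *Proc. Innovations in Theoretical Computer Science*, 2016.

[3] M. Bachmayr, A. Cohen, and W. Dahmen. Parametric PDEs: sparse or low-rank approximations? *IMA J. Numer. Anal.*, 38, 2018.

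[4] M. Bachmayr, A. Cohen, D. Dũng, and C. Schwab. Fully discrete approximation of parametric and stochastic elliptic PDEs. *SIAM J. Numer. Anal.*, 55(5):2151–2186, 2017.

[5] H. Bölcskei, P. Grohs, G. Kutyniok, and P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM J. Math. Data Sci.*, 1, 2019.

[6] J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 55:1–22, 1990.

[7] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[8] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[9] J. He, L. Li, J. Xu, and C. Zheng. ReLU deep neural networks and linear finite elements. *J. Comput. Math.*, 38, 2020.

[10] C. Heiß, I. Gühring, and M. Eigel. Multilevel CNNs for parametric PDEs. *J. Mach. Learn. Res.*, 24, 2023.

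[11] G. Kutyniok, P. Petersen, M. Raslan, and R. Schneider. A theoretical analysis of deep neural networks and parametric PDEs. *Constr. Approx.*, 55, 2022.

[12] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

[13] C. Marcati and C. Schwab. Exponential convergence of deep operator networks for elliptic partial differential equations. *SIAM J. Numer. Anal.*, 61, 2023.

[14] J. A. A. Opschoor, C. Schwab, and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constr. Approx.*, 55, 2022.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique, 1981.

[16] C. Schwab and J. Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. SAM Report 2017-57, ETH Zürich, revised May 2018. Statement numbers refer to this version.

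[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.

[18] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Proc. Conference on Learning Theory*, 2018. arXiv:1802.03620.

[19] J. Zech, D. Dũng, and C. Schwab. Multilevel approximation of parametric and stochastic PDEs. *Math. Models Methods Appl. Sci.*, 29, 2019.
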